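\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Cost of the Block Lanczos Singular Value Guarantee under Power-Law Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analysis of randomized block Lanczos by Yuan, Gu and Li concerns estimates satisfying $\sigma_j\ge\widehat\sigma_j\ge\sigma_{j+s}/(1+\epsilon)$ for $j\le k$. That algorithm needs at least $k$ matrix-vector products. We determine how many products the best randomized adaptive algorithm needs for the same guarantee under power-law decay. The inputs are real $n\times n$ matrices, $n\ge4k$, with $\sigma_i\le2i^{-\tau}$ for all $i$ and $\sigma_i\ge i^{-\tau}/2$ for $i\le n/2$. For fixed $\tau>0$, $s\le k^{1-\Omega(1)}$, $\epsilon\le1$ and $n/\epsilon$ polynomial in $k$, the answer is
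\[
k^{1\pm o(1)}\big/\left(1+\epsilon\min\{s^2,k\}\right)^{1/(\tau+1)}.
\]
In this range block Lanczos is therefore optimal up to $k^{o(1)}$ exactly when $\epsilon\min\{s^2,k\}\le k^{o(1)}$. At fixed accuracy and $s\ge\sqrt k$, the exponent of $k$ can be lowered from $1$ to $\tau/(\tau+1)$ and no further. The main contribution is the lower bound, which shows that the costs of polynomial filtering and random sampling multiply even when deflation is available.
\end{abstract}

\section{Introduction}

The leading singular values of a large data matrix are usually computed from products of the matrix and its transpose with vectors. Randomized block Lanczos (RBL) is a standard method for this task. Yuan, Gu and Li \cite{ygl} study it for all block sizes, and their main theorem has the form
\begin{equation}
\sigma_j\ \ge\ \widehat\sigma_j\ \ge\ \frac{\sigma_{j+s}}{1+\epsilon},\qquad j=1,\dots,k. \label{eq:goal}
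\end{equation}
Here $\epsilon$ decreases with the number of iterations, and the index shift $s$ accommodates clusters. They point out that two or three digits are often enough in applications, and that data matrices typically have singular values decaying like $j^{-\tau}$. On such matrices, their experiments compare block sizes by counting matrix-vector products.

No choice of block size brings this count below $k$, because the $k$th estimate is zero until the Krylov subspace has dimension $k$. However, (\ref{eq:goal}) asks only for numbers, and it tolerates an error in the index as well as in the value. It is not clear that $k$ products are needed.

We find the optimal cost of (\ref{eq:goal}) on matrices that follow a power law up to a factor of two, in the sense of (\ref{eq:class}) below. For $s\le k^{1-\Omega(1)}$ and polynomially bounded $n/\epsilon$, it equals
\begin{equation}
F=\frac{k}{\left(1+\epsilon\min\{s^2,k\}\right)^{1/(\tau+1)}} \label{eq:F}
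\end{equation}
up to a factor $k^{o(1)}$. The shift starts to help at $s\approx\epsilon^{-1/2}$ and stops helping at $s\approx\sqrt k$. Faster decay, which speeds up the convergence of RBL, leaves less room to improve on it.

The upper bound combines known tools. The lower bound holds for all randomized adaptive algorithms with exact products, and it requires a new argument.

Section~\ref{sec:background} describes the algorithm that attains (\ref{eq:F}) and reviews earlier work. Section~\ref{sec:results} states and proves the results. Section~\ref{sec:cost} compares the resulting costs, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

\subsection{Preliminaries}

Arithmetic is exact. Matrices and vectors are set in bold, $\Vert\cdot\Vert$ is the spectral or Euclidean norm, and $\sigma_i(\mb X)$ is the $i$th largest singular value. We abbreviate $\sigma_i(\mb A)$ to $\sigma_i$ and total variation distance to TV. A Gaussian matrix has independent $N(0,1)$ entries. A GOE matrix is symmetric, with independent centered normal entries of variance $1$ above the diagonal and $2$ on it. Implied constants depend only on the fixed exponents $\tau$ and $\alpha$. All $o(1)$ terms are uniform in the other parameters as $k\to\infty$.

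We use standard tail bounds for Gaussian matrices and quadratic forms \cite{vershynin,hmt}, the basic properties of the Wishart distribution \cite{muirhead}, and the following three results.

\emph{Seiler--Simon inequality} \cite{ss}. For square matrices, with $|\mb X|=(\mb X^*\mb X)^{1/2}$,
\begin{equation}
\det(\mb I+|\mb X+\mb Y|)\le\det(\mb I+|\mb X|)\det(\mb I+|\mb Y|). \label{eq:ss}
\end{equation}

\emph{Brascamp--Lieb inequality} \cite{bl}. Under a density proportional to $e^{-V}$ on an open convex set, with $\nabla^2V\succ0$, a smooth square-integrable function $\phi$ satisfies
\begin{equation}
\Var\phi\le\E\left[\nabla\phi^T(\nabla^2V)^{-1}\nabla\phi\right]. \label{eq:bl}
\end{equation}

\emph{Step polynomials} (see, e.g., \cite{gslw}). For $0<\gamma,\eta<1/2$ there is a polynomial of degree $\Oh(\gamma^{-1}\log(1/\eta))$ that maps $[-1,1]$ into $[0,1]$, is at most $\eta$ on $[-1,-\gamma]$, and is at least $1-\eta$ on $[\gamma,1]$.

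\subsection{The Algorithm}

RBL with block size $b$ and $q$ iterations draws a Gaussian $\mb\Omega\in\mathbb R^{n\times b}$ and computes an orthonormal basis $\mb Q$ for the columns of $(\mb A\mb A^T)^i\mb A\mb\Omega$, $0\le i\le q$. Its estimates are $\sigma_j(\mb Q^T\mb A)$.

Algorithm~\ref{alg} uses RBL only for about $F$ singular values and locates the others by counting. The polynomial $\phi_t$ approximates the indicator of $(t^2,\infty)$ and is specified in the proof of Theorem~\ref{thm:upper}.

\begin{algorithm}
\caption{Block Lanczos followed by counting}\label{alg}
\begin{algorithmic}[1]
\Require $\mb A\in\mathbb R^{n\times n}$ and $k,s,\epsilon,\tau$
\Ensure estimates $\widehat\sigma_1,\dots,\widehat\sigma_k$
\State Set $\ell=k$ if $\epsilon\min\{s^2,k\}<1$, and $\ell=\lceil F\rceil$ otherwise.
\State Run RBL with $b=\min\{n,\lceil8^{1/\tau}\ell\rceil\}$ and $q=\Theta(\log(n/\epsilon))$. If $\ell=k$, return its estimates.
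\State Let $\mb M=\mb A\mb A^T$ and $\theta=4\ell^{-2\tau}$. Collect in $(\mb\Theta,\mb Y)$ the Ritz pairs of $\mb M$ on the range of $\mb Q$ whose values are at least $2\theta$. Let $\mb M'=(\mb I-\mb Y\mb Y^T)\mb M(\mb I-\mb Y\mb Y^T)$.
\State Draw $\Theta((1+k/s^2)\log(n/\epsilon))$ Gaussian vectors $\mb g$.
\State For each grid point $t=\frac14k^{-\tau}(1+\epsilon/8)^i$, $i\ge0$, let $c(t)$ be the number of values in $\mb\Theta$ above $t^2$ plus the average of $\mb g^T\phi_t(\mb M')\mb g$.
\State Let $t_j$ be the largest grid point with $c(t)\ge j+s/2$, or the first grid point if there is none. Return $\widehat\sigma_j=t_j/(1+\epsilon/8)$.
\end{algorithmic}
\end{algorithm}

\subsection{Previous Work}

RBL computes a rank-$k$ approximation with $\widetilde\Oh(k/\sqrt\epsilon)$ products for block size $k$ \cite{mm}. The same holds for all smaller block sizes, with logarithmic dependence on spectral gaps and conditioning \cite{mmm,cemmr}. Lower bounds for principal components and low rank approximation appear in \cite{ser,bn,zhang}. These concern algorithms that output a subspace, and they do not apply to (\ref{eq:goal}).

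For singular values alone, the closest lower bounds come from Wishart matrices. They rest on the difficulty of distinguishing nearby ranks \cite{swyz,sw} and on the fact that adaptive products leave a Wishart Schur complement \cite{bhsw}. In particular, the order-$k$ cost for bounded $s$ is essentially known. Wishart matrices of ranks $k$ and $k+s$ can be distinguished with $\Oh(1+k/s^2)$ products, so this instance cannot show a dependence on $\tau$ or $\epsilon$. Bhattacharjee et al.\ \cite{bjmmr} use it to prove that estimating a spectral density to Wasserstein error $\epsilon\sigma_{\ell+1}$ takes $\Omega(\ell+1/\epsilon)$ products. Their bound adds a deflation cost and a polynomial degree. Ours must also multiply the degree by the number of random probes.

A second line of work reduces $N$ adaptive products to a block Krylov method with $N$ starting vectors and depth $N$ \cite{chewi,bn,dem}. Recent versions give strong degree lower bounds for linear systems \cite{shamir}, including through Green's functions \cite{angle}. This reduction needs dimension of order $N^2$, and it grants full depth to every starting vector. In our problem $N$ can be almost as large as the number of relevant singular values, and the point is to show that only a few vectors reach full depth.

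Algorithm~\ref{alg} follows the established approach of deflation and stochastic eigenvalue counting \cite{dps,mnsuw,bjmmr}. In the lower bound we borrow lazy sampling of a rotation from \cite{chewi}, Schur complement conditioning from \cite{bhsw}, and moment matching at Chebyshev points from work on spectrum estimation \cite{kv}. The effect of narrow clusters on Lanczos goes back to Greenbaum \cite{greenbaum}. Lemma~\ref{lem:triangular} is in the spirit of determinant estimates for Volterra operators \cite{gk}.

\section{Theoretical Results}\label{sec:results}

\subsection{Problem Statement}

Fix $\tau>0$. Let $n\ge4k$, let $0\le s\le k$ be an integer, and let $0<\epsilon\le1$. The class $\mathcal P_\tau$ consists of the real $n\times n$ matrices with
\begin{equation}
\sigma_i\le2i^{-\tau}\ \ (i\le n),\qquad \sigma_i\ge\tfrac12i^{-\tau}\ \ (i\le n/2). \label{eq:class}
\end{equation}
An algorithm knows $n,k,s,\epsilon,\tau$. It may request $\mb A\mb x$ or $\mb A^T\mb x$ for vectors that depend measurably on its random bits and all earlier answers. Other computation is free. Let $N$ be the least number of products with which some algorithm achieves (\ref{eq:goal}) with probability at least $2/3$ on every $\mb A\in\mathcal P_\tau$.

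\subsection{Key Results}

The proofs are given in Subsection~\ref{ssec:analysis}. Throughout, $F$ is the quantity in (\ref{eq:F}).

\begin{theorem}\label{thm:lower}
For all $\tau,\alpha>0$ there is $k_0$ such that, whenever $k\ge k_0$, $n\ge4k$, $0\le s\le k^{1-\alpha}$ and $0<\epsilon\le1$,
\[
N\ge k^{-\alpha}F.
\]
This holds even if $\mb A$ is symmetric and (\ref{eq:goal}) is required only for $j=k$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For $n\ge4k$, $0\le s\le k$, $0<\epsilon\le1$ and $\mb A\in\mathcal P_\tau$, Algorithm~\ref{alg} achieves (\ref{eq:goal}) with probability at least $2/3$ using $\Oh(F\log^2(n/\epsilon))$ products.
\end{theorem}

Together, the two theorems measure how far RBL can be improved.

\begin{corollary}\label{cor}
Let $k\to\infty$ with $\tau$ fixed, $s\le k^{1-\Omega(1)}$ and $n/\epsilon\le k^{\Oh(1)}$. Let $N_{\rm RBL}$ be the cost of achieving (\ref{eq:goal}) on $\mathcal P_\tau$ by RBL with the best choice of $b$ and $q$. Then $N=k^{\pm o(1)}F$ and
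\[
\frac{N_{\rm RBL}}{N}=k^{\pm o(1)}\left(1+\epsilon\min\{s^2,k\}\right)^{1/(\tau+1)}.
\]
If $\epsilon$ is fixed and $s\ge\sqrt k$, then $N=k^{\tau/(\tau+1)\pm o(1)}$.
\end{corollary}

\subsection{Intuition}

After $\ell$ singular values are deflated, resolving a relative gap $\epsilon$ at $\sigma_k$ takes a polynomial of degree about $(k/\ell)^\tau/\epsilon$. Counting to within $s$ takes about $1+k/s^2$ probes. The total is
\begin{equation}
\ell+\frac{(k/\ell)^\tau}{\epsilon}\left(1+\frac{k}{s^2}\right), \label{eq:tradeoff}
\end{equation}
and its minimum, capped at $k$, is of order $F$. To show that this cannot be beaten, we hide a difference of $s+1$ in the multiplicities of a narrow \emph{core} of eigenvalues. We surround the core by a \emph{shield} of clusters, with few enough eigenvalues to fit under the power law. The proof has three parts.
\begin{enumerate}
\item A tiny random perturbation lets us encode any algorithm by a strictly triangular matrix $\mb J$ whose resolvent is bounded on the shield.
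\item Potential theory then shows that a logarithmic power of $\mb J$, scaled to the core, has low numerical rank. Outside a few directions, the algorithm acts on the core by polynomials of logarithmic degree.
\item These polynomials reveal almost nothing because the two cores have matching moments. Each remaining direction is worth about one random probe.
\end{enumerate}

\subsection{Analysis}\label{ssec:analysis}

\subsubsection{The hard pair}

Decreasing $\alpha$ strengthens Theorem~\ref{thm:lower}, so assume $\alpha\le\tau/(2\tau+2)$. Let $k$ be large and put
\begin{gather*}
\beta=\alpha/4,\qquad\delta=k^{-3-\tau},\qquad w=\lfloor k^{1-\beta}\rfloor,\\
M=\lceil\tau+1/\beta\rceil,\qquad P=\lceil5/\beta\rceil,\\
r=\lceil C_0\log k\rceil,\qquad L=2rP+1.
\end{gather*}
The constant $C_0$ depends only on $\tau$ and is chosen in Lemma~\ref{lem:simulate}. Let $T,K,s$ be integers, with $T$ even, such that
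\begin{equation}
k^\alpha\le T\le2k^{1-\alpha},\quad2\le K\le k^\beta,\quad1\le s\le k^{1-\alpha}. \label{eq:ranges}
\end{equation}
Write $\rho=K^{-M}$. The \emph{shield nodes} are the points
\[
(j+\tfrac12)K^{-l},\qquad-K\le j<K,\quad1\le l\le M.
\]
Their absolute values lie in $[\rho/2,1]$. For $1\le a\le2L$, define the \emph{core nodes} $\xi_a$ and signs $\chi_a\in\{\pm1\}$ by
\begin{gather*}
x_a=\cos\frac{(2a-1)\pi}{4L},\qquad\xi_a=\frac\rho8(x_1-x_a),\\
\chi_a=\sqrt2\cos\frac{(2a-1)\pi}{4}.
\end{gather*}
Then $0=\xi_1<\dots<\xi_{2L}\le\rho/4$, $\xi_2\ge\rho/(8L^2)$ and $\chi_1=1$.

The Chebyshev polynomial of degree $L$ equals $\chi_a/\sqrt2$ at $x_a$. The two sign classes are thus the root sets of two polynomials that differ only in their constant terms. By Newton's identities and an affine change of variable,
\begin{equation}
\sum_a\chi_a\xi_a^j=0,\qquad0\le j<L. \label{eq:moments}
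\end{equation}

Let $\mb D_\pm$ be diagonal. Each shield node appears $9T$ times. The core node $\xi_a$ appears $w_a$ times, where $w_a=w+s+1$ if $\chi_a$ agrees with the subscript and $w_a=w$ otherwise. Both matrices have the same order $m=\Oh(KT+Lw)=o(k)$. Set
\[
\mb W_\pm=\mb U\mb D_\pm\mb U^T+\delta\mb Z,
\]
where $\mb U$ is Haar orthogonal and $\mb Z$ is an independent GOE matrix.

\begin{theorem}\label{thm:pair}
Assume (\ref{eq:ranges}) and
\begin{equation}
T\rho\le k^{1-3\beta/2}/\min\{s^2,k\}. \label{eq:budget}
\end{equation}
For any algorithm making $T/2$ products, the distributions of its output on $\mb W_+$ and $\mb W_-$ are $o(1)$ apart in TV.
\end{theorem}

We prove this through five lemmas.

\subsubsection{Triangular matrices with bounded resolvent}

Put
\[
\Lambda=8\sqrt k/\delta,\qquad\mathcal G=T\rho\,(5+\log\Lambda)^{M+1}.
\]

\begin{lemma}\label{lem:poly}
Let $\phi$ be a complex polynomial of degree at most $T$, with $|\phi|\le1$ within distance $1/\Lambda$ of each shield node. Then $|\phi(z)|\le e^{\mathcal G}$ for $|z|\le\rho$.
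\end{lemma}

\begin{proof}
Let $u_l$ be the maximum of $\log^+|\phi|$ on the square $|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le K^{-l}$. Bernstein's growth bound outside a single disk gives $u_0\le T\log(3\Lambda)$. It remains to show that
\begin{equation}
u_l\le u_{l-1}(5+\log\Lambda)/K,\qquad1\le l\le M. \label{eq:level}
\end{equation}

Rescale by $K^l$, so that the larger square has half-side $K$. Remove from it the disks of radius $1/\Lambda$ about the half-integers, on which $|\phi|\le1$. On the remaining domain the function
\[
v(z)=\log(\Lambda|\cos\pi z|)+\mathrm{Re}(z^2)/K
\]
is harmonic. Write $y=\mathrm{Im}\,z$. On the small circles $|\cos\pi z|\ge2/\Lambda$, so $v\ge0$. On the vertical sides $|\cos\pi z|=\cosh\pi y$, so $v\ge\pi|y|+K-y^2/K\ge K$. On the horizontal sides $|\cos\pi z|\ge\sinh\pi K$, so $v\ge\pi K-K\ge K$.

The maximum principle gives $\log|\phi|\le u_{l-1}v/K$ throughout the domain. On the square of half-side $1$ we have $v\le\log\Lambda+\pi+1$, which proves (\ref{eq:level}).
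\end{proof}

\begin{lemma}\label{lem:triangular}
Let $\mb J$ be strictly upper triangular of order $t\le T$, with $\Vert\mb J(\mb I-\xi\mb J)^{-1}\Vert\le\Lambda/4$ at every shield node $\xi$. Then for all $p\le t$,
\[
\prod_{i\le p}\sigma_i(\rho^r\mb J^r)\le(2\Lambda)^pe^{r\mathcal G}.
\]
\end{lemma}

\begin{proof}
Let $\mb R(z)=(\mb I-z\mb J)^{-1}$. At a shield node, $\mb R(\xi)=\mb I+\xi\mb J\mb R(\xi)$ has norm at most $\Lambda/2$. The identity
\[
\mb R(z)=\big(\mb I-(z-\xi)\mb J\mb R(\xi)\big)^{-1}\mb R(\xi)
\]
gives $\Vert\mb R(z)\Vert\le\Lambda$ for $|z-\xi|\le1/\Lambda$.

Since $\det(\mb I-z\mb J)=1$, every minor of $\mb R(z)$ is, up to sign, a complementary minor of $\mb I-z\mb J$. Hence $\det(\mb V_1^*\mb R(z)\mb V_2)$ is a polynomial of degree at most $T$ for any $\mb V_1,\mb V_2$ with $p$ orthonormal columns. Apply Lemma~\ref{lem:poly} to this polynomial divided by $\Lambda^p$, and maximize over $\mb V_1,\mb V_2$ and $p$. We obtain
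\[
\sum_i\log^+\big(\sigma_i(\mb R(z))/\Lambda\big)\le\mathcal G,\qquad|z|\le\rho.
\]
Clipping the singular values at $\Lambda$ therefore splits $\mb R(z)$ into a matrix of norm at most $\Lambda$ and a matrix $\mb X$ with $\det(\mb I+|\mb X|/\Lambda)\le e^{\mathcal G}$.

The average of $\mb R(\omega z)$ over the $r$th roots of unity $\omega$ is $(\mb I-z^r\mb J^r)^{-1}$. By (\ref{eq:ss}), it has the same kind of splitting with $e^{r\mathcal G}$ in place of $e^{\mathcal G}$. So for $|z|=\rho$, the $i$th singular value of
\[
\mb N(z)=(\rho/z)^r\big[(\mb I-z^r\mb J^r)^{-1}-\mb I\big]
\]
is at most $2\Lambda(1+\sigma_i(\mb X)/\Lambda)$, with $\mb X$ taken from this splitting. The product of the first $p$ is at most $(2\Lambda)^pe^{r\mathcal G}$. Finally, $\mb N$ is a polynomial with $\mb N(0)=\rho^r\mb J^r$. The maximum principle for $\det(\mb V_1^*\mb N(z)\mb V_2)$ gives the claim.
\end{proof}

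\subsubsection{What the core reveals}

Let $\mb G_a$, $1\le a\le2L$, be independent $w_a\times T$ Gaussian matrices, and put $\mb S_a=\frac12\mb G_a^T\mb G_a$. An \emph{observer with $d$ requests} is first told the moments
\begin{equation}
\sum_a\xi_a^j\mb S_a,\qquad0\le j\le2r. \label{eq:data}
\end{equation}
It then chooses $d$ vectors $\mb v_t\in\mathbb R^T$ adaptively, and after each choice is told $\mb S_a\mb v_t$ for all $a$.

\begin{lemma}\label{lem:wishart}
The distributions of the observer's data under the two signs are $\Oh\big(s\sqrt{dL/w+k^{-5}}\big)$ apart in TV.
\end{lemma}

\begin{proof}
We may assume that the observer is deterministic, that the $\mb v_t$ are orthonormal, and that $d\le T$. The density of $\mb S_a$ is proportional to
\[
\psi(\mb S)=\det(\mb S)^\nu e^{-\tr\mb S}\,\mathbf 1_{\mb S\succ0},
\]
with $\nu=\nu_a=(w_a-T-1)/2$. Interpolate between the signs by taking $\nu_a=\bar\nu+\vartheta\chi_a$, where $\bar\nu$ is the midpoint value and $|\vartheta|\le(s+1)/4$. All these exponents are of order $w$.

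Let $\mathcal F_t$ be the information after $t$ requests, and put
\[
Y_t=\E\Big[\sum_a\chi_a\log\det\mb S_a\ \Big|\ \mathcal F_t\Big].
\]
The $\vartheta$-derivative of the probability of an event in $\mathcal F_d$ is the covariance of its indicator with $Y_d$. It suffices to prove, for each $\vartheta$, that
\begin{equation}
\Var Y_d=\Oh(dL/w+k^{-5}). \label{eq:fisher}
\end{equation}

\emph{Step 1: an identity for one matrix.} Let $\mb S$ have any order up to $T$. Let $\partial$ be the symmetric matrix of partial derivatives normalized by $\partial\tr(\mb\Psi\mb S)=\mb\Psi$ for symmetric $\mb\Psi$. Define
\begin{gather*}
f(z)=\sum_{p=1}^P\frac{(-1)^{p-1}z^p}{p},\qquad u=\frac{(\tr f(\partial))\psi}{\psi},\\
\mb H_p=\frac{\partial^p\psi}{\psi},\qquad\mathcal R=u+\log\det\mb S.
\end{gather*}
With $\gamma=k^{-\beta}$, we claim that
\begin{equation}
\mathcal R(\mb S)-\mathcal R(\nu\mb I)=\Oh(k^{-4})\quad\text{if }\Vert\mb S-\nu\mb I\Vert\le\gamma\nu. \label{eq:flat}
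\end{equation}

The commutator of $\tr f(\partial)$ with multiplication by $\mb S$ is $f'(\partial)$, as one checks on the functions $e^{\tr\mb\Psi\mb S}$. Applying $\tr f(\partial)$ to the identity $\mb S(\partial+\mb I)\psi=\nu\psi\mb I$ gives
\[
\mb S(\partial+\mb I)(u\psi)+f'(\partial)(\partial+\mb I)\psi=\nu u\psi\mb I.
\]
The first term is $\psi\,\mb S\,\partial u+\nu u\psi\mb I$. Also $f'(z)(z+1)=1-(-z)^P$. Therefore
\begin{equation}
\partial\mathcal R=(-1)^P\mb S^{-1}\mb H_P. \label{eq:grad}
\end{equation}

We have $\mb H_0=\mb I$ and
\[
\mb H_{p+1}=(\nu\mb S^{-1}-\mb I)\mb H_p+\partial\mb H_p,
\]
where $\partial\mb H_p$ is a matrix product. So the entries of $\mb H_p$ are polynomials in those of $\mb S^{-1}$, and they extend to complex symmetric $\mb S$. If $\mb X$ is a GOE matrix and $D_{\mb X}$ is the derivative in direction $\mb X$, then $\partial\mb H_p=\frac12\E[\mb X\,D_{\mb X}\mb H_p]$.

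Suppose $\Vert\mb H_p\Vert=\Oh(\gamma^p)$ on the complex ball $\Vert\mb S-\nu\mb I\Vert\le(P+1-p)\gamma\nu$. On the ball whose radius is smaller by $\gamma\nu$, Cauchy's estimate and $\E\Vert\mb X\Vert^2=\Oh(T)$ give $\Vert\partial\mb H_p\Vert=\Oh(\gamma^pT/(\gamma\nu))$. This is $\Oh(\gamma^{p+1})$, because $T=\Oh(k^{1-4\beta})$ while $\gamma^2\nu$ is of order $k^{1-3\beta}$. On the same ball $\Vert\nu\mb S^{-1}-\mb I\Vert=\Oh(\gamma)$.

By induction, $\Vert\mb H_P\Vert=\Oh(\gamma^P)$ on the ball of radius $\gamma\nu$. Integrating (\ref{eq:grad}) along a segment bounds the difference in (\ref{eq:flat}) by $\Oh(T\gamma^P)=\Oh(k^{-4})$.

\emph{Step 2: conditioning.} Let $\mb S_a^{(t)}$ be the Schur complement of the leading $t\times t$ block of $\mb S_a$, in an orthonormal basis that starts with $\mb v_1,\dots,\mb v_t$. Each observation is linear in $(\mb S_a)_a$, with coefficients determined by earlier observations. Conditioning on $\mathcal F_t$ therefore restricts the joint density to an affine subspace.

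Given $\mathcal F_t$, the first $t$ rows and columns are known, and each trailing block is a known translate of $\mb S_a^{(t)}$. Thus $(\mb S_a^{(t)})_a$ has conditional density proportional to $\prod_a\psi_a(\mb S_a^{(t)})$, with the same exponents $\nu_a$, on an affine subspace $\mathcal A$ defined by fixing its moments (\ref{eq:data}).

The normal space of $\mathcal A$ consists of the tuples $(\mb\Psi(\xi_a))_a$, where $\mb\Psi$ is a symmetric matrix polynomial of degree at most $2r$. The constant-coefficient operator $\sum_a\chi_a\tr f(\partial_a)$ has symbol $\sum_a\chi_a\tr f(\mb\Psi_a)$. This symbol vanishes on the normal space, by (\ref{eq:moments}) and $2rP<L$. In coordinates adapted to $\mathcal A$, every term of the operator thus contains a derivative along $\mathcal A$.

Since $\nu_a>P$, the function $\prod_a\psi_a$ is $C^P$ on the whole space, and its derivatives decay exponentially. Applying the operator and integrating over $\mathcal A$ gives
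\[
\E\Big[\sum_a\chi_au_a(\mb S_a^{(t)})\ \Big|\ \mathcal F_t\Big]=0.
\]
Factoring each determinant into pivots now yields
\begin{equation}
Y_t=\sum_{i\le t}\Delta_i+\E\Big[\sum_a\chi_a\mathcal R_a(\mb S_a^{(t)})\ \Big|\ \mathcal F_t\Big], \label{eq:Y}
\end{equation}
where $\Delta_i=\sum_a\chi_a\log(\mb v_i^T\mb S_a^{(i-1)}\mb v_i)$.

\emph{Step 3: the remainder.} For a fixed unit vector $\mb v$, the variables $\mb v^T\mb S_a\mb v$ and $1/(\mb v^T\mb S_a^{-1}\mb v)$ are Gamma distributed, with shapes $\nu_a+(T+1)/2$ and $\nu_a+1$. The first fact and a net of size $9^T$ show that $\Vert\mb S_a-\nu_a\mb I\Vert\le\gamma\nu_a$ for all $a$, except with probability $\exp(-\Omega(k^{1-3\beta}))$. The eigenvalues of a Schur complement lie between the extreme eigenvalues of the matrix. So on this event (\ref{eq:flat}) applies to every $\mb S_a^{(t)}$, however the requests were chosen.

In all cases,
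\[
|\mathcal R_a(\mb S_a^{(t)})|\le k^{\Oh(1)}\big(1+\Vert\mb S_a\Vert+\Vert\mb S_a^{-1}\Vert\big)^P.
\]
Bounding norms by traces and using the two Gamma laws shows that the right side has fourth moment $k^{\Oh(1)}$. By Cauchy--Schwarz, the exceptional event is negligible. The last term of (\ref{eq:Y}) is therefore a deterministic number plus an error $e_t$ with $\E e_t^2\le k^{-6}$.

\emph{Step 4: the pivots.} Given $\mathcal F_{t-1}$, the Hessian of the negative log density in a direction $(\mb X_a)_a$ is
\[
\sum_a\nu_a\big\Vert(\mb S_a^{(t-1)})^{-1/2}\mb X_a(\mb S_a^{(t-1)})^{-1/2}\big\Vert_F^2.
\]
The derivative of $\Delta_t$ in that direction is bounded in absolute value by the sum of the same Frobenius norms, unsquared and without the weights. By Cauchy--Schwarz and (\ref{eq:bl}) on the affine subspace,
\[
\Var(\Delta_t\mid\mathcal F_{t-1})\le\sum_a\nu_a^{-1}=\Oh(L/w).
\]
By (\ref{eq:Y}), the martingale increment $Y_t-Y_{t-1}$ equals $\Delta_t+e_t$ minus its conditional mean. Also $\Var Y_0\le k^{-6}$. Summing the variances of the $d\le k$ increments proves (\ref{eq:fisher}).
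\end{proof}

\subsubsection{Simulating an arbitrary algorithm}

Let $\mb D$ be either of $\mb D_\pm$. In the \emph{frame game}, a referee keeps hidden orthonormal vectors $\bar{\mb q}_1,\bar{\mb q}_2,\ldots\in\mathbb R^m$. Write $\bar{\mb Q}_t$ for the matrix of the first $t$. In round $t$ the player names $\mb c_t\in\mathbb R^{t-1}$ with $\Vert\mb c_t\Vert\le1$. The referee draws a Gaussian vector $\mb g_t$ and forms
\[
\mb y_t=\mb D\bar{\mb Q}_{t-1}\mb c_t+\delta\mb g_t.
\]
It obtains $\bar{\mb q}_t$ from $\mb y_t$ by Gram--Schmidt and announces $\mb a_t=\bar{\mb Q}_t^T\mb y_t$.

\begin{lemma}\label{lem:frame}
A player who does not know the sign can simulate $T/2$ adaptive products with $\mb W_\pm$ exactly in $T$ rounds.
\end{lemma}

\begin{proof}
We may take the queries $\mb x_i$ to be orthonormal. Let $\mb\Pi$ project onto the orthogonal complement of $\mb x_1,\dots,\mb x_{t-1}$. Given $\mb U$ and the earlier answers, the compression of $\mb Z$ to this complement is again GOE. The next answer thus has the law of
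\[
\sum_{i<t}(\mb x_t^T\mb W\mb x_i)\mb x_i+\mb\Pi(\mb U\mb D\mb U^T\mb x_t+\delta\mb g)+\delta g'\mb x_t,
\]
with a fresh Gaussian vector $\mb g$ and scalar $g'$. It suffices to supply $\mb U\mb D\mb U^T\mb x+\delta\mb g$ for unit vectors $\mb x$.

The player samples $\mb U$ lazily by storing the vectors $\mb U\bar{\mb q}_i$. Given the history, $\mb U$ is Haar subject to these values. On a query $\mb x$, the player first names $\mb c=\mb 0$ and ignores the announcement. The new frame vector is then uniform among the unit vectors orthogonal to the old ones. The player takes its image to be a unit vector, orthogonal to the stored vectors, that brings $\mb x$ into their span. This is the correct conditional law for the preimage of that vector.

Next the player names the coordinates of $\mb x$ in the stored basis. It draws the image of the resulting frame vector uniformly among the unit vectors orthogonal to those stored. It returns $(\mb U\bar{\mb Q}_t)\mb a_t=\mb U\mb y_t$, which has the required law.
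\end{proof}

\begin{lemma}\label{lem:simulate}
If $C_0$ is large enough, an observer with $d=2L\lfloor r\mathcal G\rfloor$ requests can simulate $T$ rounds of the frame game against any player, to within $o(1)$ in TV, without knowing the sign.
\end{lemma}

\begin{proof}
Let $\mb G=[\mb g_1,\dots,\mb g_T]$, and let $\mb G_\xi$ consist of the rows belonging to the node $\xi$. The core blocks are the matrices $\mb G_a$. The observer draws the shield blocks itself. Put $h=\delta k^{-3}$, and let $\zeta$ be a negative power of $k$ chosen below.

\emph{Step 1: the procedure.} The observer maintains formulas for hidden vectors $\mb Q_{t-1}=[\mb q_1,\dots,\mb q_{t-1}]$. In round $t$ it sets
\[
\mb y_t=\mb D\mb Q_{t-1}\mb c_t+\delta\mb g_t
\]
and computes an approximation $\widehat{\mb\Gamma}$ to the Gram matrix $\mb\Gamma$ of $[\mb Q_{t-1},\mb y_t]$, as described in Step 2. Let $\widehat{\mb\Gamma}=\mb V^T\mb V$ be its Cholesky factorization. The observer announces the last column of $\mb V$ plus $h$ times a fresh Gaussian vector. It defines $\mb q_t$ as the last column of $[\mb Q_{t-1},\mb y_t]\mb V^{-1}$. It stops if the factorization fails or if it needs more than $d$ requests.

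For the analysis, let $\bar{\mb q}_t$ and $\mb a_t$ come from exact Gram--Schmidt applied to these $\mb y_t$. Let $\mathcal E$ be the event that $\Vert\mb G\Vert\le3\sqrt k$, that $\sigma_{\min}(\mb G_\xi)\ge1$ at all nodes, and that the last entry of every $\mb a_t$ formed is at least $\delta$. Every block has at least $9T$ rows. Given the past, the last entry of $\mb a_t$ is the norm of a normal vector with covariance $\delta^2\mb I$ in $m-t+1$ dimensions. Hence $\mathcal E$ fails with probability $\exp(-k^{\Omega(1)})$.

We show by induction that on $\mathcal E$ the observer does not stop, and that
\begin{equation}
\Vert\mb q_t-\bar{\mb q}_t\Vert\le h^2/k,\qquad\Vert\mb V\mb e_t-\mb a_t\Vert\le h^2. \label{eq:invariant}
\end{equation}
Assume this for the earlier rounds. Then $\Vert\mb Q_{t-1}-\bar{\mb Q}_{t-1}\Vert\le h^2$, and the eigenvalues of $\mb\Gamma$ lie between $\Omega(\delta^2)$ and $\Oh(1)$. Near such a matrix, the Cholesky factor and its inverse are Lipschitz with constants polynomial in $k/\delta$. The exact factor would produce $\bar{\mb q}_t$ and $\mb a_t$. We can therefore fix $\zeta=k^{-C}$, with $C$ depending only on $\tau$, so that (\ref{eq:invariant}) follows from
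\begin{equation}
\Vert\widehat{\mb\Gamma}-\mb\Gamma\Vert\le k^3\zeta. \label{eq:gram}
\end{equation}
Errors do not accumulate, because each round approximates the true Gram matrix of the current vectors.

\emph{Step 2: computing $\widehat{\mb\Gamma}$.} Restrict all matrices to the completed rounds. Then $\mb Q=\mb Y\mb X$ and $\mb Y=\mb D\mb Q\mb C+\delta\mb G$. Here $\mb X$ is a known upper triangular matrix, and $\mb C$ is the strictly upper triangular matrix whose columns are the $\mb c_i$ padded with zeros. Put $\mb J=\mb C\mb X$. The rows of $\mb Q$ at the node $\xi$ are
\[
\mb G_\xi\mb\Phi(\xi),\qquad\mb\Phi(z)=\delta\mb X(\mb I-z\mb J)^{-1}.
\]
On $\mathcal E$ we have $\Vert\mb\Phi(\xi)\Vert\le\Vert\mb Q\Vert\le2$ at every node. It follows that
\[
\Vert\mb J(\mb I-\xi\mb J)^{-1}\Vert=\Vert\mb C\mb\Phi(\xi)\Vert/\delta\le2\sqrt T/\delta\le\Lambda/4.
\]
So Lemma~\ref{lem:triangular} applies to $\mb J$.

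Let $\mb z_i$ be the $i$th column of $(\rho/4)^r\mb J^r$. By triangularity, later rounds only pad $\mb z_i$ and $\mb\Phi(\xi)\mb z_i$ with zeros. The observer \emph{selects} $\mb z_i$ if its distance from the span of the previously selected columns exceeds $\zeta$. For each selected column, it requests the $2L$ vectors $\mb\Phi(\xi_a)\mb z_i$.

If $p$ columns are selected, their volume is at least $\zeta^p$. Lemma~\ref{lem:triangular} gives
\[
\zeta^p\le(2\Lambda4^{-r})^pe^{r\mathcal G}.
\]
Choose $C_0$ so that $2\Lambda4^{-r}\le\zeta/e$. Then $p\le r\mathcal G$, and $d$ requests suffice.

At a core node,
\[
\mb\Phi(\xi_a)\mb e_i=\delta\sum_{j<r}\xi_a^j\mb X\mb J^j\mb e_i+(4\xi_a/\rho)^r\mb\Phi(\xi_a)\mb z_i.
\]
The last term is within $2\zeta$ of the span of the requests. The coefficient vector of $\mb y_t$ at this node is $\xi_a\mb\Phi(\xi_a)\mb c_t+\delta\mb e_t$. Thus, up to an error $2\sqrt T\zeta$, each column of $[\mb Q_{t-1},\mb y_t]$ has coefficient vector $\mb p(\xi_a)+\mb d_a$. Here $\mb p$ is a known vector polynomial of degree at most $r$, and $\mb d_a$ is a known combination of requests.

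Dropping the errors, the contribution of the core to an inner product is
\[
2\sum_a(\mb p(\xi_a)+\mb d_a)^T\mb S_a(\widetilde{\mb p}(\xi_a)+\widetilde{\mb d}_a).
\]
The observer can evaluate this from (\ref{eq:data}) and its answers. It adds the exact contribution of the shield to obtain $\widehat{\mb\Gamma}$. On $\mathcal E$, each entry has error $\Oh(Lk\sqrt T\zeta)$. This proves (\ref{eq:gram}) and completes the induction.

\emph{Step 3: comparing distributions.} All coefficient vectors used in round $t$ are supported on the first $t$ coordinates. So $\mb g_t$ is independent of the past, by which we mean $\mb g_1,\dots,\mb g_{t-1}$, the earlier announcements and the player's random bits. Given the past, we compare the joint law of $\bar{\mb q}_t$ and the announcement with its law in the frame game.

First, when (\ref{eq:invariant}) holds, replacing $\mb V\mb e_t$ by $\mb a_t$ under the added noise costs at most $h$ in TV.

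Second, we remove the added noise. The density of $(\mb a_t,\bar{\mb q}_t)$ is proportional to
\[
y^{m-t}\exp\big(-\Vert\mb y_t-\mb D\mb Q_{t-1}\mb c_t\Vert^2/2\delta^2\big),
\]
where $y>0$ is the last entry of $\mb a_t$. The gradient of the normalized density in $\mb a_t$ has $L^1$ norm at most
\[
(m-t)\E y^{-1}+\E\Vert\mb g_t\Vert/\delta=\Oh(\sqrt k/\delta).
\]
Here we used that $y/\delta$ stochastically dominates a chi variable with $m-t+1$ degrees of freedom. Removing the noise therefore costs $\Oh(hk/\delta)$.

Third, replacing $\mb Q_{t-1}$ by $\bar{\mb Q}_{t-1}$ in the mean of $\mb y_t$ costs at most $h^2/\delta$. We have now reached the frame game. Coupling the two processes round by round gives total distance $\Oh(Thk/\delta+T\Pr(\mathcal E^c))=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
By Lemmas~\ref{lem:frame} and~\ref{lem:simulate}, an observer with $d\le T\rho(\log k)^{\Oh(1)}$ requests reproduces the output to within $o(1)$. If $s^2\ge k$, then (\ref{eq:budget}) forces $d=0$. Otherwise it gives $s^2dL/w\le k^{-\beta/2}(\log k)^{\Oh(1)}$. In both cases the distance in Lemma~\ref{lem:wishart} is $o(1)$.
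\end{proof}

\subsubsection{Fitting the pair under a power law}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $x=\epsilon\min\{s^2,k\}$. If $x<1$, raise $s$ to $1$ if necessary and then raise $\epsilon$ until $x=1$. This only makes the problem easier. We now have $s\ge1$, $1\le x\le k$ and $\epsilon\ge1/k$. The number $F_*=kx^{-1/(\tau+1)}$ is at least the original $F$, and it lies in $[k^{\tau/(\tau+1)},k]$. We show that $T/2$ products do not suffice, where $T=2\lfloor k^{-\alpha}F_*\rfloor$.

\emph{Parameters.} Let $\bar\epsilon=\epsilon$ if $\epsilon<k^{-2\beta}$, and $\bar\epsilon=1$ otherwise. Set
\[
\sigma_*=k^{-\tau},\quad\lambda=(k^\beta/F_*)^\tau,\quad\rho_0=16L^2\bar\epsilon\sigma_*/\lambda.
\]
Then $k^{-1-\beta\tau}\le\rho_0\le16L^2k^{-\beta\tau}$. With $K=\lfloor\rho_0^{-1/M}\rfloor$, the conditions (\ref{eq:ranges}) hold and $\rho_0\le\rho\le2^M\rho_0$. Since $F_*(F_*/k)^\tau=k/x$ and $\bar\epsilon\le k^{2\beta}\epsilon$,
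\[
T\rho=\Oh\big(L^2k^{1-2\beta}/\min\{s^2,k\}\big).
\]
So (\ref{eq:budget}) holds. Note also that $\lambda\xi_2\ge2\bar\epsilon\sigma_*$.

\emph{A gap.} We choose $\mu$ so that $\mu\mb I+\lambda\mb D_\pm$ has no singular value in
\[
\mathcal I=(\mu,\mu+2\bar\epsilon\sigma_*).
\]
No node lies in $(0,\xi_2)$, so only negative eigenvalues can interfere. If $\bar\epsilon=1$, take $\mu=0$. This works because the shield nodes have absolute value larger than $\xi_2$. Otherwise, each of the at most $2KM$ shield nodes excludes an interval of values of $\mu$ of length $\epsilon\sigma_*$. As $K\epsilon=o(1)$, some $\mu\in[0.9\sigma_*,\sigma_*]$ remains.

Among the core nodes, only $\xi_1$ gives a singular value below $\mathcal I$. So if $\mu\mb I+\lambda\mb D_+$ has $m_+$ singular values above $\mathcal I$, then $\mu\mb I+\lambda\mb D_-$ has $m_++s+1$.

\emph{The inputs.} For $1\le i\le n-m$, let
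\[
\kappa_i=\begin{cases}\max\{i^{-\tau},\frac32\sigma_*\},&i<k-m_+,\\[2pt]
\min\{i^{-\tau},\frac23\sigma_*\},&i\ge k-m_+.\end{cases}
\]
Define the symmetric matrices
\[
\mb A_\pm=(\mu\mb I+\lambda\mb W_\pm)\oplus\mathrm{diag}(\kappa_i).
\]
One product with $\mb A_\pm$ costs one product with $\mb W_\pm$. With probability $1-o(1)$ we have $\Vert\mb Z\Vert\le3\sqrt k$. On this event the term $\lambda\delta\mb Z$ moves each singular value by at most $3k^{-3/2}\sigma_*=o(\epsilon\sigma_*)$.

We check that $\mb A_\pm\in\mathcal P_\tau$ on this event. Since $m=o(k)$,
\[
(\tfrac23-o(1))i^{-\tau}\le\kappa_i\le\tfrac32i^{-\tau}.
\]
The $\kappa_i$ are nonincreasing, so $\sigma_i(\mb A_\pm)\ge\kappa_i$. This gives the lower bounds in (\ref{eq:class}).

The shield contributes $\Oh(KT)=o(\lambda^{-1/\tau})$ singular values, each at most $3\lambda$. The core contributes $\Oh(Lw)=o(kL^{-2/\tau})$ singular values, each $\Oh(L^2\sigma_*)$. Hence, uniformly in $y>0$, the number of singular values of $\mb A_\pm$ above $y$ is at most
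\[
\big((3/2)^{1/\tau}+o(1)\big)y^{-1/\tau}<(2/y)^{1/\tau}.
\]
Taking $y=2i^{-\tau}$ gives the upper bounds in (\ref{eq:class}).

\emph{The test.} Put
\[
y_0=\max\{\mu,\tfrac23\sigma_*\},\qquad y_1=\min\{\mu+2\bar\epsilon\sigma_*,\tfrac32\sigma_*\}.
\]
For either value of $\bar\epsilon$, we have $y_1-(1+\epsilon)y_0\ge\epsilon\sigma_*/6$. Without the term $\lambda\delta\mb Z$, neither input has a singular value in $(y_0,y_1)$. The number above this interval is $k-1$ for $\mb A_+$ and $k+s$ for $\mb A_-$. Therefore
\[
\sigma_k(\mb A_+)\le y_0+o(\epsilon\sigma_*),\quad\sigma_{k+s}(\mb A_-)\ge y_1-o(\epsilon\sigma_*).
\]
An estimate $\widehat\sigma_k$ satisfying (\ref{eq:goal}) is below $y_0+\epsilon\sigma_*/24$ on $\mb A_+$ and above it on $\mb A_-$. A successful algorithm thus has output distributions at least $1/3-o(1)$ apart. This contradicts Theorem~\ref{thm:pair}.
\end{proof}

\subsubsection{The upper bound}

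\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\epsilon'=\epsilon/8$ and $\zeta=(\epsilon/n)^C$, with $C$ large in terms of $\tau$.

\emph{The Lanczos stage.} In the basis of right singular vectors, split $\mb\Omega$ into its first $b$ rows $\mb\Omega_1$ and the remaining rows $\mb\Omega_2$. With probability at least $0.9$, $\Vert\mb\Omega_2\Vert\Vert\mb\Omega_1^{-1}\Vert=\Oh(n)$. By (\ref{eq:class}), $\sigma_{b+1}\le\sigma_\ell/2$, where $\sigma_{n+1}=0$. For $i\le\ell$, the Krylov vector
\[
\sigma_i^{-2q-1}\mb M^q\mb A\mb\Omega\mb\Omega_1^{-1}\mb e_i
\]
is then within $\Oh(n4^{-q})$ of the $i$th left singular vector. Let $\mb U_\ell$ hold the first $\ell$ left singular vectors, and let $\mb\Pi=\mb Q\mb Q^T$. A suitable $q=\Theta(\log(n/\epsilon))$ gives $\Vert(\mb I-\mb\Pi)\mb U_\ell\Vert\le\zeta$.

If $\ell=k$, it follows that $\sigma_j\ge\sigma_j(\mb Q^T\mb A)\ge(1-\zeta)\sigma_j$ for $j\le k$. In this case $F=\Omega(k)$, and the proof is complete. Otherwise $x=\epsilon\min\{s^2,k\}\ge1$, and in particular $s\ge1$.

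\emph{Deflation.} Let $\mb\Pi_2=\mb I-\mb U_\ell\mb U_\ell^T$. This projector commutes with $\mb M$, commutes with $\mb\Pi$ up to $\Oh(\zeta)$, and satisfies $\Vert\mb M\mb\Pi_2\Vert\le\theta$. From $\mb Y\mb\Theta=\mb\Pi\mb M\mb Y$ we get
\[
2\theta\Vert\mb\Pi_2\mb Y\Vert\le\Vert\mb\Pi_2\mb Y\mb\Theta\Vert\le\theta\Vert\mb\Pi_2\mb Y\Vert+\Oh(\zeta).
\]
So $\Vert\mb\Pi_2\mb Y\Vert=\Oh(\zeta/\theta)$, and the residual $(\mb I-\mb\Pi)\mb M\mb Y$ has norm $\Oh(\zeta)$. Hence $\mb M$ is within $\Oh(\zeta)$ of $\mb Y\mb\Theta\mb Y^T+\mb M'$. Write $\widetilde\sigma_i^2$ for the eigenvalues of the latter. For $i\le2k$, the numbers $\widetilde\sigma_i$ and $\sigma_i$ agree to within a factor $1+\epsilon'$.

The compressions of $\mb M'$ to the range of $\mb Q$ and to its complement have norms at most $2\theta$ and $\theta+\Oh(\zeta)$. Since $\mb M'\succeq0$, we conclude that $\Vert\mb M'\Vert\le4\theta$.

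\emph{Counting.} For a grid point $t$, put $t'=(1+\epsilon'/2)t$. If $t'>2\sqrt\theta$, take $\phi_t=0$. Otherwise let $p$ be a step polynomial with $\gamma=\epsilon't/(8\sqrt\theta)$ and $\eta=n^{-2}/2$, and define
\[
\phi_t(y^2)=1-p\Big(\frac{t'-y}{4\sqrt\theta}\Big)\,p\Big(\frac{t'+y}{4\sqrt\theta}\Big).
\]
For $0\le y\le2\sqrt\theta$, this value lies in $[0,1]$. It is at most $n^{-2}$ if $y\le t$, and at least $1-n^{-2}$ if $y\ge(1+\epsilon')t$. The degree of $\phi_t$ is $\Oh((k/\ell)^\tau\epsilon^{-1}\log n)$.

By interlacing and (\ref{eq:class}), $\mb M'$ has $\Oh(k)$ eigenvalues above $t^2$. So $\Vert\phi_t(\mb M')\Vert\le1$ and $\Vert\phi_t(\mb M')\Vert_F^2=\Oh(k)$. Only the $\Oh(\epsilon^{-1}\log n)$ grid points $t\le4$ can have $c(t)\ne0$. Bernstein's inequality shows that, with probability at least $0.9$, all the trace estimates have error at most $s/4$. Then for every grid point,
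\[
\#\{i:\widetilde\sigma_i\ge(1+\epsilon')t\}-\tfrac s2\le c(t)\le\#\{i:\widetilde\sigma_i>t\}+\tfrac s2.
\]
The right inequality gives $\widetilde\sigma_j\ge t_j$. If $t_j$ is the default value, the same bound follows from (\ref{eq:class}). The left inequality at the next grid point gives $\widetilde\sigma_{j+s}<(1+\epsilon')^2t_j$. Hence $\widehat\sigma_j\le\sigma_j$ and
\[
\sigma_{j+s}\le(1+\epsilon')^4\widehat\sigma_j\le(1+\epsilon)\widehat\sigma_j.
\]

\emph{Cost.} One Krylov sequence for each probe serves all grid points. The number of products is therefore (\ref{eq:tradeoff}) times $\Oh(\log^2(n/\epsilon))$. Since $(1+k/s^2)/\epsilon\le2k/x$ and $\ell=\lceil F\rceil$, both terms of (\ref{eq:tradeoff}) are $\Oh(F)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm:lower} applies with every sufficiently small $\alpha$. Together with Theorem~\ref{thm:upper}, it gives $N=k^{\pm o(1)}F$. Since $\sigma_{k+s}>0$ on $\mathcal P_\tau$, RBL needs a Krylov subspace of dimension at least $k$, so $N_{\rm RBL}\ge k$. The Lanczos stage above with $\ell=k$ gives $N_{\rm RBL}=\Oh(k\log(n/\epsilon))$.
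\end{proof}

\section{Computational Complexity}\label{sec:cost}

Let $s=\lfloor k^c\rfloor$ with $0\le c<1$, let $\epsilon=k^{-a}$ with $a\ge0$, and let $n$ be polynomial in $k$. Corollary~\ref{cor} gives
\[
\lim_{k\to\infty}\frac{\log N}{\log k}=1-\frac{\max\{0,\min\{2c,1\}-a\}}{\tau+1}.
\]
Table~\ref{tab} lists some values at fixed accuracy. The exponent for RBL is $1$ in every case.

\begin{table}[h]
\centering
\caption{Optimal exponent of $k$ at fixed $\epsilon$}\label{tab}
\begin{tabular}{c|ccc}
 & $s=\Oh(1)$ & $s=k^{1/4}$ & $s=k^{1/2}$\\ \hline
$\tau=1/2$ & $1$ & $2/3$ & $1/3$\\
$\tau=1$ & $1$ & $3/4$ & $1/2$\\
$\tau=2$ & $1$ & $5/6$ & $2/3$
\end{tabular}
\end{table}

The middle column shows why separate lower bounds for sampling and filtering would not be enough. For $\tau=2$, the probes alone number $k^{1/2}$, and deflating and filtering a single probe costs $k^{2/3}$. The true exponent is $5/6$.

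For a matrix in $\mathcal P_\tau$ with $\sigma_k/\sigma_{k+s}=1+\Oh(s/k)$, such as one following an exact power law, the shift $s=\lceil\sqrt k\rceil$ changes the value very little. At fixed $\epsilon$, Algorithm~\ref{alg} then finds $\sigma_k$ itself to relative error $\epsilon+\Oh(k^{-1/2})$ with $\Oh(k^{\tau/(\tau+1)}\log^2n)$ products.

These comparisons are asymptotic, and we report no numerical experiments. They concern singular values only. RBL also returns a rank-$k$ approximation, which Algorithm~\ref{alg} does not.

\section{Conclusions}\label{sec:conclusions}

We have determined the matrix-vector cost of the guarantee (\ref{eq:goal}) on the class (\ref{eq:class}) up to $k^{o(1)}$, for $s\le k^{1-\Omega(1)}$ and polynomially bounded $n/\epsilon$. In this range, RBL can be improved by the factor $(1+\epsilon\min\{s^2,k\})^{1/(\tau+1)}$, and adaptivity and randomization give essentially nothing more.

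Three questions remain. The lower bound loses a factor $k^{o(1)}$, which may be reducible to a power of $\log k$. It does not cover shifts $s=k^{1-o(1)}$. Finally, the hard matrices have tight clusters, and the dependence on $\epsilon$ may be milder for spectra with regular spacing.

\begin{thebibliography}{99}
\bibitem{ygl} Q. Yuan, M. Gu, and B. Li, ``Superlinear convergence of randomized block Lanczos algorithm,'' arXiv:1808.06287, 2018.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness,'' \emph{SIAM Rev.}, vol. 53, 2011.
\bibitem{muirhead} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{ss} E. Seiler and B. Simon, ``An inequality among determinants,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 72, 1975.
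\bibitem{bl} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems,'' \emph{J. Funct. Anal.}, vol. 22, 1976.
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, ``Quantum singular value transformation and beyond,'' in \emph{STOC}, 2019.
\bibitem{mm} C. Musco and C. Musco, ``Randomized block Krylov methods for stronger and faster approximate singular value decomposition,'' in \emph{NIPS}, 2015.
\bibitem{mmm} R. A. Meyer, C. Musco, and C. Musco, ``On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation,'' in \emph{SODA}, 2024.
\bibitem{cemmr} T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, ``Does block size matter in randomized block Krylov low-rank approximation?'' arXiv:2508.06486, 2025.
\bibitem{ser} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{STOC}, 2018.
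\bibitem{bn} A. Bakshi and S. Narayanan, ``Krylov methods are (nearly) optimal for low-rank approximation,'' arXiv:2304.03191, 2023.
\bibitem{zhang} H. Zhang et al., ``Matrix-vector complexity of low-rank approximation,'' arXiv:2609.35840, 2026.
\bibitem{swyz} X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, ``Querying a matrix through matrix-vector products,'' arXiv:1906.05736, 2019.
\bibitem{sw} W. Swartworth and D. P. Woodruff, ``Optimal eigenvalue approximation via sketching,'' in \emph{STOC}, 2023.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{COLT}, 2020.
\bibitem{bjmmr} R. Bhattacharjee, R. Jayaram, C. Musco, C. Musco, and A. Ray, ``Improved spectral density estimation via explicit and implicit deflation,'' arXiv:2410.21690, 2024.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, ``Query lower bounds for log-concave sampling,'' \emph{J. ACM}, 2024.
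\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' in \emph{COLT}, 2026.
\bibitem{shamir} O. Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874, 2026.
\bibitem{angle} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, ``A new angle on matrix-vector complexity,'' arXiv:2611.31955, 2026.
\bibitem{dps} E. Di Napoli, E. Polizzi, and Y. Saad, ``Efficient estimation of eigenvalue counts in an interval,'' \emph{Numer. Linear Algebra Appl.}, vol. 23, 2016.
\bibitem{mnsuw} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff, ``Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness,'' in \emph{ITCS}, 2018.
\bibitem{kv} W. Kong and G. Valiant, ``Spectrum estimation from samples,'' \emph{Ann. Statist.}, vol. 45, 2017.
\bibitem{greenbaum} A. Greenbaum, ``Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences,'' \emph{Linear Algebra Appl.}, vol. 113, 1989.
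\bibitem{gk} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. Amer. Math. Soc., 1970.
\end{thebibliography}

\end{document}
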